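# A SHORT PROOF OF THE COMPLEXITY BOUNDS FOR INFEASIBLE-START PRIMAL-DUAL METHODS AND INFEASIBILITY DETECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the complexity theorem of Nesterov, Todd and Ye for conic problems with a logarithmically homogeneous self-concordant barrier of parameter $\nu$. One argument shows that a potential-reduction method and a path-following method both find an $\epsilon$-solution of a strictly feasible primal-dual pair in $O(\sqrt\nu\ln\frac{\nu+1}{\epsilon\rho_f})$ iterations, where $\rho_f$ is their feasibility measure. We also recover their bounds for path-following methods on solvable and strongly infeasible pairs.

For strictly infeasible pairs, and iterates in any fixed functional neighborhood of the central path, we show that an affine function of the iterate becomes an exact certificate. This takes $O(\sqrt\nu\ln\frac{(\nu+1)(1+M)}{\rho})$ iterations, where $\rho$ is their primal or dual infeasibility measure and $M$ is a norm of the objective or of the right-hand side.

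## 1 Introduction

Nesterov, Todd and Ye [7] carried the homogeneous self-dual model of Ye, Todd and Mizuno [13] over to general convex cones, building on Nesterov [3]. Their main result bounds the number of iterations needed to obtain an approximate solution, an approximate certificate of infeasibility, or an exact certificate of strict infeasibility ([7], Theorems 9 and 11 and Section 7).

Several authors have returned to parts of this theory. Skajaa and Ye [10] (see also Papp and Yıldız [9]) dispense with the dual barrier. Papp and Varga [8] do the same with a very short analysis of full Newton steps in a narrow neighborhood. Nesterov [5] treats strictly feasible pairs through a theorem of the alternative. The later work closest in scope to [7] is that of Karimi and Tunçel [2], who obtain analogous bounds for domain-driven problems and find exact certificates by projecting the iterate in a suitable norm.

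Our aim is to derive the result of [7] from two short lemmas about one function, the gap in Fenchel's inequality.

The first lemma says that a Newton step reduces this gap by a constant whenever the gap is at least $1/2$. Potential reduction and path following are then two schedules for alternately minimizing one function, and a single proof covers both. We need not differentiate the central path or estimate gradients along it, and we use none of the convergence proofs that [7] takes from [3].

The second lemma bounds an interior point from below in the order of the cone. Exact certificates then follow from the linear equations. In [7] they require a comparison of Hessians at distant points, a rate of convergence of the central path to an analytic center, a transfer from the path to the iterates (which is only sketched), and the multipliers of an auxiliary problem. None of these steps is needed here, and the neighborhood no longer has to be tight.

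The model, the measures of feasibility and proximity, and the potential are those of [7]. The potential is a variant of that of Tanabe [11] and Todd and Ye [12]. The estimates of Section 4 also come from [7]; we shorten one and repeat the proofs of the others. Our contribution is the joint analysis of the two methods, Lemma 3, and the detectors derived from it.

Section 2 sets up the model and proves the lemmas. Section 3 analyzes the methods. Sections 4 and 5 treat approximate and exact output, and Section 6 assembles the main theorem. The only results used without proof are the textbook facts (F1)–(F3) below. Numbered references to [7] are to the version of May 1996.

## 2 The shifted feasible set and the Fenchel gap

Let $K\subset R^n$ be a closed pointed convex cone with nonempty interior, let $K^*$ be its dual, and let $A\in R^{m\times n}$ have full row rank. We study the pair

$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle: A^Ty+s=c,\ s\in K^*\}.$$

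Let $F$ be a $\nu$-self-concordant barrier for $K$ with $F(tx)=F(x)-\nu\ln t$. Put

$$F_*(s):=\max_x\{-\langle s,x\rangle-F(x)\},\qquad \|u\|_x:=\langle F''(x)u,u\rangle^{1/2},\qquad \bar\nu:=\nu+1\ge2.$$

We write $u\preceq v$ when $v-u$ lies in the cone attached to the space in question.

We use the following facts. For the first two see [6], Chapter 2, and for the third see [4], Theorems 4.1.11–4.1.13.

**(F1)** $F_*$ is a barrier of the same kind for $K^*$, with the same parameter. Both Hessians are positive definite, and $\langle F'(x),x\rangle=-\nu$. The maps $-F'$ and $-F_*'$ are mutually inverse bijections between $\operatorname{int}K$ and $\operatorname{int}K^*$.

**(F2)** For $x\in\operatorname{int}K$, we have $\pm u\preceq\|u\|_x\,x$ for all $u$ (the Dikin ellipsoid), and $\|u\|_x\le-\langle F'(x),u\rangle$ for $u\in K$. Hence every barrier of this kind satisfies

$$u\preceq-\langle F'(x),u\rangle\,x\qquad(u\in K).\tag{2.1}$$

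**(F3)** Let $f$ be a closed self-concordant function with positive definite Hessian, and let $\lambda:=\langle f'(z),f''(z)^{-1}f'(z)\rangle^{1/2}$. The damped Newton step $z\mapsto z-f''(z)^{-1}f'(z)/(1+\lambda)$ stays in the domain and reduces $f$ by at least $\lambda-\ln(1+\lambda)$. If $\lambda<1$, then $f$ attains its minimum and $f(z)-\min f\le-\lambda-\ln(1-\lambda)$.

### 2.1 The model

For vectors $z=(x,s,\tau,\kappa)\in R^{2n+2}$ define

$$g(z):=\langle s,x\rangle+\tau\kappa,\qquad \mu(z):=g(z)/\bar\nu,\qquad [z,z']:=\langle s,x'\rangle+\langle s',x\rangle+\tau\kappa'+\tau'\kappa .$$

Then $g(z+z')=g(z)+[z,z']+g(z')$. The cone $\mathcal K:=K\times K^*\times R_+\times R_+$ is self-dual with respect to the nondegenerate form $[\cdot,\cdot]$. Let $L$ be the subspace of all $z$ such that, for some $y$,

$$Ax=\tau b,\qquad A^Ty+s=\tau c,\qquad \kappa=\langle b,y\rangle-\langle c,x\rangle .$$

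**Lemma 1** *The function $g$ vanishes on $L$, and $L$ is its own orthogonal complement with respect to $[\cdot,\cdot]$.*

**Proof:** On $L$ we have $\langle s,x\rangle=\tau\langle c,x\rangle-\tau\langle b,y\rangle=-\tau\kappa$. So $g$, and with it $[\cdot,\cdot]$, vanishes on $L$. Finally, $\dim L=(n+1-m)+m$ is half the dimension of the space. □

As in Section 6 of [7], choose any $x_0\in\operatorname{int}K$ and $y_0\in R^m$, and put $s_0:=-F'(x_0)$ and $z_0:=(x_0,s_0,1,1)$. The iterates lie in the shifted set

$$Q:=(z_0+L)\cap\operatorname{int}\mathcal K .$$

Each $z\in Q$ determines a unique $y$ with

$$\begin{aligned}A(x-x_0)&=(\tau-1)b,\\ A^T(y-y_0)+s-s_0&=(\tau-1)c,\\ \langle b,y-y_0\rangle-\langle c,x-x_0\rangle&=\kappa-1.\end{aligned}\tag{2.2}$$

By Lemma 1, $g(z)=g(z_0)+[z_0,z-z_0]$ on $Q$, so $g$ is affine there.

### 2.2 Two properties of the gap

The function $\Phi(z):=F(x)+F_*(s)-\ln\tau-\ln\kappa-1$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$. For $z\in\operatorname{int}\mathcal K$ and $t>0$, define the *Fenchel gap*

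$$\begin{aligned}\Psi_t(z)&:=\Phi(z)+g(z)/t+\bar\nu\ln t\\&\phantom{:}=\big(F(x)+F_*(s/t)+\langle s/t,x\rangle\big)+\big(\tau\kappa/t-1-\ln(\tau\kappa/t)\big).\end{aligned}$$

Both terms of the last line are nonnegative, and they vanish when $s=-tF'(x)$ and $\tau\kappa=t$. The functional proximity measure of [7] is

$$\Omega(z):=\Psi_{\mu(z)}(z)=\Phi(z)+\bar\nu(1+\ln\mu(z))\ge0 .$$

In particular, $\mu(z_0)=1$ and $\Omega(z_0)=0$.

Since $g$ is affine on $Q$, the restriction of $\Psi_t$ to $Q$ is self-concordant. All Newton steps below are taken for this restriction.

**Lemma 2** *At any point of $Q$ where $\Psi_t\ge1/2$, the damped Newton step reduces $\Psi_t$ by at least $1/7$.*

**Proof:** We first show that $\Psi_t(z)=0$ at any minimizer $z$ of $\Psi_t$ on $Q$ (compare [7], Theorem 1). Put

$$z'=(x',s',\tau',\kappa'):=(-tF_*'(s),\,-tF'(x),\,t/\kappa,\,t/\tau).$$

The derivative of $\Psi_t$ at $z$ along $h$ is $[z-z',h]/t$. It vanishes for all $h\in L$, so $z-z'\in L$ by Lemma 1. Since $x'=-F_*'(s/t)$, (F1) gives $s=-tF'(x')$. Therefore

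$$0=g(z-z')=t\langle F'(x)-F'(x'),x-x'\rangle+\frac{(\tau\kappa-t)^2}{\tau\kappa}.$$

As $F$ is strictly convex, $x=x'$ and $\tau\kappa=t$. Hence $\Psi_t(z)=0$.

By (F3), any point with $\lambda\le2/3$ thus has $\Psi_t\le\ln3-2/3<1/2$. So $\lambda>2/3$ at the given point, and the step gains at least $2/3-\ln(5/3)>1/7$. □

**Lemma 3** *For all $z\in\operatorname{int}\mathcal K$ and $p\in\mathcal K$,*

$$[z,p]\,z\succeq e^{-1-\Omega(z)}\mu(z)\,p .$$

**Proof:** Write $\mu:=\mu(z)$ and assume $p\ne0$. By self-duality we must show that

$$[z,p]\,[z,u]\ge e^{-1-\Omega(z)}\mu\,[u,p]\qquad\text{for all }u\in\mathcal K.$$

This is linear in $u$. We may therefore assume that exactly one of the four blocks of $u$ is nonzero, and that $[z,u]=\mu$. Then $g(u)=0$ and $g(z+u)=g(z)+\mu$.

Apply (2.1) to $\Phi$ at $w=z+\alpha u$, $\alpha\ge0$, and pair the result with $p$. We get $[u,p]\le-\langle\Phi'(w),u\rangle[w,p]$. This says that $\Phi(z+\alpha u)+\ln[z+\alpha u,p]$ is nonincreasing in $\alpha$. Consequently

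$$0\le\Psi_\mu(z+u)=\Omega(z)+1+\Phi(z+u)-\Phi(z)\le\Omega(z)+1+\ln\frac{[z,p]}{[z+u,p]} .$$

Thus $[z,p]\ge e^{-1-\Omega(z)}[z+u,p]\ge e^{-1-\Omega(z)}[u,p]$. Multiplying by $[z,u]=\mu$ completes the proof. □

The choice $p=(0,0,0,1)$ gives

$$\tau\kappa\ge e^{-1-\Omega(z)}\mu(z),\tag{2.3}$$

which is Lemma 3 of [7] up to the value of the constant. In linear programming our lemma reduces to the familiar lower bound on the products $x_is_i$. Such bounds underlie the coordinatewise near-maximality of the central path used in [1].

## 3 Potential-reduction and path-following methods

The task of a method is to make $\mu(z)$ large. Put $a:=1/\sqrt{\bar\nu}$ and consider

$$V(z,t):=\Psi_t(z)-\sqrt{\bar\nu}\ln t=\Phi(z)+\bar\nu\mu(z)/t+\bar\nu(1-a)\ln t .$$

For fixed $z$, the minimum over $t$ is attained at $t(z):=\mu(z)/(1-a)$. Substitution gives

$$\Psi_{t(z)}(z)=\Omega(z)+\delta,\qquad \delta:=\frac{-a-\ln(1-a)}{a^2}=\frac12+\frac a3+\frac{a^2}4+\cdots,\tag{3.1}$$

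and $1/2\le\delta\le2$ because $a\le1/\sqrt2$. It follows that $V(z,t(z))$ differs by a constant from the potential

$$P(z):=\Omega(z)-\sqrt{\bar\nu}\ln\mu(z).$$

Introducing $t$ is a way of writing the usual tangent bound on the concave term of a potential.

Fix $\Delta\in[1/2,\infty]$. Starting from $z_0$, iterate

$$\begin{aligned}t_k&:=\begin{cases}t(z_k)&\text{if }\Omega(z_k)\le\Delta,\\ t_{k-1}&\text{otherwise,}\end{cases}\\ z_{k+1}&:=\text{the result of the damped Newton step for }\Psi_{t_k}\text{ at }z_k .\end{aligned}\tag{3.2}$$

Since $\Omega(z_0)=0$, we have $t_0=t(z_0)$.

For $\Delta=\infty$ this is exactly the potential-reduction method (4.1) of [7]. Indeed, on $Q$ the gradient and Hessian of $\Psi_{t_k}$ at $z_k$ are then $P'(z_k)$ and $\Phi''(z_k)$. For finite $\Delta$ it is a path-following method of the classical barrier type, which moves its target only when the iterate is sufficiently central.

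**Theorem 1** *For all $k\ge0$, the iterates of (3.2) satisfy*

$$P(z_k)\le-\frac k7,\qquad \mu(z_k)\ge\exp\Big\{\frac{k}{7\sqrt{\bar\nu}}\Big\},\qquad \Omega(z_k)\le\Delta+2 .$$

**Proof:** The minimum of $\Psi_t(z)$ over $t$ is attained at $t=\mu(z)$, so $\Psi_t\ge\Omega$. Together with (3.1), this shows that $\Psi_{t_k}(z_k)\ge1/2$ in both cases of (3.2). By Lemma 2, each update of $z$ reduces $V$ by at least $1/7$. No update of $t$ increases $V$. Hence

$$V(z_k,t(z_k))\le V(z_k,t_k)\le V(z_0,t(z_0))-k/7 .$$

Since $P(z_0)=0$, this is the first inequality. The second follows from it because $\Omega\ge0$.

Finally, in the first case of (3.2) we have $\Psi_{t_k}(z_k)\le\Delta+2$ by (3.1). In the second case $\Psi_{t_k}(z_k)\le\Psi_{t_{k-1}}(z_{k-1})$. By induction, $\Omega(z_k)\le\Psi_{t_k}(z_k)\le\Delta+2$. □

## 4 Approximate solutions and weak detectors

We recall the terminology of [7]. Let $0<\epsilon\le1$, and put

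$$\check b:=Ax_0-b,\qquad \check c:=A^Ty_0+s_0-c,\qquad \check g:=\langle c,x_0\rangle-\langle b,y_0\rangle+1 .$$

A point $z\in Q$ gives an *$\epsilon$-solution* if

$$\max\{1/\tau,\ \bar\nu\mu(z)/\tau^2\}\le\epsilon .\tag{4.1}$$

By (2.2), $(x,y,s)/\tau$ is then feasible for the data $b+\check b/\tau$, $c+\check c/\tau$, with duality gap at most $\epsilon$.

The point gives an *$\epsilon$-certificate* of primal or dual infeasibility if

$$\kappa\ge\max\{1,\tau\}/\epsilon .\tag{4.2}$$

Then $(\tilde x,\tilde y,\tilde s):=(x,y,s)/\kappa$ has residuals $A\tilde x=(\tau b+\check b)/\kappa$ and $A^T\tilde y+\tilde s=(\tau c+\check c)/\kappa$ of order $\epsilon$. Also $\langle b,\tilde y\rangle-\langle c,\tilde x\rangle=1-\check g/\kappa$. So if $3\check g\epsilon\le1$, as [7] assumes, then $\langle b,\tilde y\rangle\ge1/3$ or $\langle c,\tilde x\rangle\le-1/3$.

There are three cases to consider.

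1. The pair is *strictly feasible* if (P) and (D) have feasible points with $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$. Let $(\hat x,\hat y,\hat s)$ be the feasible triple with $\hat s=-F'(\hat x)$, obtained by minimizing $\langle c,x\rangle+F(x)$ subject to $Ax=b$. The feasibility measure is
$$\rho_f:=\max\{\alpha:\hat x\succeq\alpha x_0,\ \hat s\succeq\alpha s_0\}.$$

2. The pair is *solvable* if some feasible $(x^*,y^*,s^*)$ has zero duality gap. The *size* of this solution is $R:=\langle s_0,x^*\rangle+\langle s^*,x_0\rangle+1$.

3. A *certificate of primal infeasibility* is a vector $\hat y$ with $\hat s:=-A^T\hat y\in K^*$ and $\langle b,\hat y\rangle=1$. Its size is $R:=\langle\hat s,x_0\rangle+1$. A *certificate of dual infeasibility* is a vector $\hat x\in K$ with $A\hat x=0$ and $\langle c,\hat x\rangle=-1$. Its size is $R:=\langle s_0,\hat x\rangle+1$. The pair is *strongly infeasible* if it has a certificate of either kind.

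**Theorem 2** *Let $z\in Q$, $\mu:=\mu(z)$ and $\omega\in(0,1]$.*

1. *If the pair is strictly feasible and $\mu\ge4\bar\nu/(\epsilon\rho_f^2)$, then $z$ gives an $\epsilon$-solution.*
2. *If there is a solution of size $R$, $\tau\kappa\ge\omega\mu$ and $\mu\ge\bar\nu R^2/(\epsilon\omega^2)$, then $z$ gives an $\epsilon$-solution.*
3. *If there is a certificate of size $R$, $\tau\kappa\ge\omega\mu$ and $\mu\ge R^2/(\epsilon\omega)$, then $z$ gives an $\epsilon$-certificate.*

**Proof:** Condition (4.1) holds whenever $\tau\ge\sigma\mu$ and $\mu\ge\bar\nu/(\epsilon\sigma^2)$ for some $\sigma\in(0,1]$.

1\. Write $\rho:=\rho_f$. From $\nu=\langle\hat s,\hat x\rangle\ge\rho^2\langle s_0,x_0\rangle=\rho^2\nu$ we get $\rho\le1$. The vector

$$l:=z-z_0+(\hat x,\hat s,1,-\nu)/\rho$$

lies in $L$. Its first three blocks dominate those of $z$, and its last block is $\kappa-(1+\nu/\rho)$. Hence

$$0=g(l)\ge\bar\nu\mu-(\tau-1+1/\rho)(1+\nu/\rho).$$

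Since $1+\nu/\rho\le\bar\nu/\rho$, we obtain $\tau\ge\rho\mu-1/\rho\ge\rho\mu/2$. Take $\sigma=\rho/2$.

2\. The vector $h:=(x^*,s^*,1,0)$ lies in $L\cap\mathcal K$. By Lemma 1, $\kappa\le[z,h]=[z_0,h]=R$. So $\tau\ge\omega\mu/R$, and we take $\sigma=\omega/R$.

3\. The vector $h:=(0,\hat s,0,1)$, or $h:=(\hat x,0,0,1)$, lies in $L\cap\mathcal K$. Now $\tau\le[z,h]=[z_0,h]=R$. So $\kappa\ge\omega\mu/R\ge R/\epsilon$, and (4.2) follows since $R\ge1$. □

## 5 Strong detectors

The pair is *strictly primal infeasible* if it has a certificate with $\hat s\in\operatorname{int}K^*$. It is *strictly dual infeasible* if it has one with $\hat x\in\operatorname{int}K$. The corresponding measures of [7] are defined through the sets

$$\begin{aligned}S_p&:=\{(x,\tau)\in K\times R_+:\ A(x-x_0)=(\tau-1)b\},\\ S_d&:=\{(s,\tau)\in K^*\times R_+:\ s-s_0-(\tau-1)c\in\operatorname{range}A^T\}.\end{aligned}$$

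By (2.2), every $z\in Q$ has $(x,\tau)\in S_p$ and $(s,\tau)\in S_d$.

In the strictly primal infeasible case, $\langle\hat s,x\rangle+\tau$ is constant on $S_p$. So $S_p$ is bounded, and $F(x)-\ln\tau$ has a minimizer $v_p$ on it. In the strictly dual infeasible case, $\langle s,\hat x\rangle+\tau$ is constant on $S_d$, and $F_*(s)-\ln\tau$ has a minimizer $v_d$ on it. The measures are

$$\rho_p:=\max\{\alpha:(x_0,1)\succeq\alpha v_p\},\qquad \rho_d:=\max\{\alpha:(s_0,1)\succeq\alpha v_d\}.$$

Let $d$ be the solution of $Ad=b$ with the least norm $\|d\|_{x_0}$, and put

$$M_p:=\langle c,F''(x_0)^{-1}c\rangle^{1/2},\qquad M_d:=\|d\|_{x_0}.$$

For $u\in K$, (F2) gives $|\langle c,u\rangle|\le M_p\|u\|_{x_0}\le M_p\langle s_0,u\rangle$. Together with the Dikin inclusion, this yields

$$\pm c\preceq M_p\,s_0,\qquad \pm d\preceq M_d\,x_0 .\tag{5.1}$$

**Theorem 3** *Let $z\in Q$ and $\omega:=e^{-1-\Omega(z)}$.*

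1. *Suppose the pair is strictly primal infeasible and $\omega\mu(z)\ge(1+2M_p)\bar\nu^4/\rho_p^2$. Then $y^\circ:=y-y_0$ satisfies*
$$-A^Ty^\circ\in\operatorname{int}K^*,\qquad\langle b,y^\circ\rangle>0 .$$
2. *Suppose the pair is strictly dual infeasible and $\omega\mu(z)\ge(1+2M_d)\bar\nu^4/\rho_d^2$. Then $x^\circ:=x-x_0-(\tau-1)d$ satisfies*
$$Ax^\circ=0,\qquad x^\circ\in\operatorname{int}K,\qquad\langle c,x^\circ\rangle<0 .$$

**Proof:** 1. Let $\bar F(x,\tau):=F(x)-\ln\tau$. By the optimality of $v_p$, every $u\in S_p$ has

$$-\langle\bar F'(v_p),u\rangle=-\langle\bar F'(v_p),v_p\rangle=\bar\nu .$$

(Taking $u=(x_0,1)\succeq\rho_pv_p$ shows that $\rho_p\le1$.) So (2.1) gives $u\preceq\bar\nu v_p\preceq(\bar\nu/\rho_p)(x_0,1)$. Pairing with $(s_0,1)$, we find

$$\langle s_0,x\rangle+\tau\le B:=\bar\nu^2/\rho_p\qquad\text{on }S_p .\tag{5.2}$$

In particular $|\tau-1|\le B$. By (5.1) and (5.2), applied to both $x$ and $x_0$, also $|\langle c,x-x_0\rangle|\le2M_pB$.

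Apply Lemma 3 with $p=(0,s_0,0,1)$. Since $[z,p]\le B$ by (5.2), we obtain

$$s\succeq Ts_0,\qquad\kappa\ge T,\qquad\text{where } T:=\omega\mu(z)/B\ge(1+2M_p)B>1+2M_pB .$$

Now (2.2) and (5.1) give

$$\begin{aligned}-A^Ty^\circ&=s-s_0-(\tau-1)c\succeq(T-1-M_pB)s_0\in\operatorname{int}K^*,\\ \langle b,y^\circ\rangle&=\kappa-1+\langle c,x-x_0\rangle\ge T-1-2M_pB>0 .\end{aligned}$$

2\. The argument for (5.2), applied to $F_*(s)-\ln\tau$ on $S_d$, gives $\rho_d\le1$ and

$$\langle s,x_0\rangle+\tau\le B:=\bar\nu^2/\rho_d\qquad\text{on }S_d .$$

Hence $|\tau-1|\le B$ and $|\langle s-s_0,d\rangle|\le2M_dB$. Lemma 3 with $p=(x_0,0,0,1)$ gives $x\succeq Tx_0$ and $\kappa\ge T$, where $T:=\omega\mu(z)/B>1+2M_dB$.

The first equation of (2.2) says that $Ax^\circ=0$. The second, paired with $d$, gives $\langle b,y-y_0\rangle=(\tau-1)\langle c,d\rangle-\langle s-s_0,d\rangle$. Substituting this into the third, we get

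$$-\langle c,x^\circ\rangle=\kappa-1+\langle s-s_0,d\rangle\ge T-1-2M_dB>0 .$$

Finally, $x^\circ\succeq(T-1-M_dB)x_0\in\operatorname{int}K$ by (5.1). □

Thus a positive multiple of $y^\circ$ or $x^\circ$ is an exact certificate of strict infeasibility. The detector only has to test a sign and membership in a cone. It need not know $\rho_p$ or $\rho_d$.

## 6 The complexity theorem

Theorem 11 of [7] concerns any method whose iterates $z_k\in Q$ satisfy

$$\mu(z_k)\ge\exp\{\theta k/\sqrt{\bar\nu}\}\tag{6.1}$$

with a constant $\theta>0$. Path-following methods are required in addition to satisfy

$$\tau_k\kappa_k\ge\omega\mu(z_k)\tag{6.2}$$

with a constant $\omega\in(0,1]$. For exact certificates, Section 7 of [7] asks that

$$\Omega(z_k)\le\bar\Delta\tag{6.3}$$

with a sufficiently small constant $\bar\Delta$. We keep these hypotheses, but allow any constant $\bar\Delta$.

**Theorem 4** *Let the iterates $z_k\in Q$ satisfy (6.1), and let $0<\epsilon\le1$. The following bounds hold, with implied constants depending only on $\theta$, $\omega$ and $\bar\Delta$.*

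1. *If the pair is strictly feasible, an $\epsilon$-solution is obtained within $O(\sqrt\nu\ln\frac{\bar\nu}{\epsilon\rho_f})$ iterations.*
2. *If (6.2) holds and the pair has a solution of size $R$, an $\epsilon$-solution is obtained within $O(\sqrt\nu\ln\frac{\bar\nu R}{\epsilon})$ iterations.*
3. *If (6.2) holds and the pair has a certificate of primal or dual infeasibility of size $R$, an $\epsilon$-certificate is obtained within $O(\sqrt\nu\ln\frac{\bar\nu R}{\epsilon})$ iterations.*
4. *If (6.3) holds and the pair is strictly primal infeasible, an exact certificate of strict primal infeasibility is obtained within $O(\sqrt\nu\ln\frac{\bar\nu(1+M_p)}{\rho_p})$ iterations. The same holds for strict dual infeasibility, with $M_d$ and $\rho_d$.*

*The potential-reduction method, (3.2) with $\Delta=\infty$, satisfies (6.1). The path-following method, (3.2) with any fixed finite $\Delta\ge1/2$, satisfies (6.1)–(6.3).*

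**Proof:** By (6.1), $\mu(z_k)\ge\mu^*$ as soon as $k\ge\theta^{-1}\sqrt{\bar\nu}\ln\mu^*$. Take for $\mu^*$ the thresholds of Theorems 2 and 3, using $e^{-1-\Omega(z_k)}\ge e^{-1-\bar\Delta}$ in the latter. The last two assertions follow from Theorem 1 and (2.3), with $\theta=1/7$, $\bar\Delta=\Delta+2$ and $\omega=e^{-3-\Delta}$. □

To recover the alternatives stated in Theorem 11 of [7], stop after the number of iterations that corresponds to $\rho_f=\epsilon$ in part 1, or to $R=\bar\nu/\epsilon$ in parts 2 and 3. This number is $O(\sqrt\nu\ln\frac{\bar\nu}\epsilon)$. If the desired output has not appeared, then $\rho_f<\epsilon$, or, respectively, every solution or certificate has size greater than $\bar\nu/\epsilon$.

Part 4 is the bound that [7] writes as $O(\sqrt\nu\ln\frac\nu\rho)$, with the norms of the data suppressed. The norm $M_p$ appears explicitly in the constant $c_p$ of its Theorem 12, and the dual case is treated there by symmetry.

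We have verified (6.1) for one method of each type, on an arbitrary cone. We have not reproved it for the further variants in [7], which use tangent predictors or self-scaled cones. Like Theorem 11 of [7], Theorem 4 applies to those variants through its hypotheses.
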